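\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{A}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{An Optimal Iterative Method for Projected Solutions of Quasi-equilibrium Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aussel, Jauny, Sultana and Valecha (arXiv:2506.22080) adapted the two-loop method of Nesterov and Scrimali to projected solutions of strongly monotone quasi-equilibrium problems. They require the Lipschitz modulus $\alpha$ of the constraint map to be less than $1/\gamma$, where $\gamma$ is the condition number. We give a method without an inner loop that reaches relative accuracy $\varepsilon$ after at most $6(\alpha_*-\alpha)^{-1}\ln(54/\varepsilon)$ operator evaluations, where $\alpha_*$ is an explicit and sharp threshold for unique solvability. For $\gamma\ge2$, we prove that every deterministic method needs at least $\frac19(\alpha_*-\alpha)^{-1}\ln(1/\varepsilon)$ evaluations, even if the constraint map is known. For general operators $\alpha_*=1/\gamma$, and a logarithmic factor is removed from the earlier bound. For quasi-optimization $\alpha_*=2\sqrt\gamma/(1+\gamma)$, and the factor $\gamma$ in the cost drops to $\sqrt\gamma$. We also show that a hypothesis of the earlier theorem has to be corrected, and we apply the method to generalized Nash games.
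\end{abstract}

\section{Introduction}

Let $\cD\subseteq\R^n$ be closed and convex and let $f$ be a bifunction. The equilibrium problem EP$(f,\cD)$ of Blum and Oettli \cite{blum} asks for $\bar y\in\cD$ with $f(\bar y,z)\ge0$ for all $z\in\cD$. In the quasi-equilibrium problem QEP$(f,\cK)$, the set is given by a map $\cK:\cC\rightrightarrows\R^n$, and one looks for a point $\bar x$ that solves EP$(f,\cK(\bar x))$. The choice $f(y,z)=\ip{F(y)}{z-y}$ gives a quasi-variational inequality (QVI), and $f(y,z)=\phi(z)-\phi(y)$ gives a quasi-optimization problem. If the values of $\cK$ leave $\cC$, one asks instead for a \emph{projected solution} \cite{asv,cotrina}, that is, a point $\bar x$ which is the projection onto $\cC$ of a solution of EP$(f,\cK(\bar x))$.

Linear convergence for these problems is usually studied under the condition
\begin{equation}\label{Kcond}
\|P_{\cK(x)}(z)-P_{\cK(x')}(z)\|\le\alpha\|x-x'\|,\qquad\forall\,x,x'\in\cC,\ z\in\R^n .
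\end{equation}
Suppose that $F$ is $\mu$-strongly monotone and $L$-Lipschitz, and put $\gamma=L/\mu$. The usual analyses of methods with one projection per iteration require $\alpha<1-\sqrt{1-\gamma^{-2}}$; see Noor--Oettli \cite{noor} and Yao--Jolaoso--Shehu \cite{yao}. Nesterov--Scrimali \cite{ns} reached the range $\alpha<1/\gamma$ by solving a variational inequality approximately in an inner loop. Aussel et al.\ \cite[Theorem 2 and Corollary 3.1]{ajsv} carried this scheme over to projected solutions of QEP. With $\delta=1-\alpha\gamma$, their bound on the number of evaluations has the form
\begin{equation}\label{old}
O\Big(\frac\gamma\delta\,\ln\frac{20\gamma}{\delta}\,\ln\frac1\varepsilon\Big).
\end{equation}
Their proof uses the $L$-Lipschitz continuity of a subgradient map of $f$. This property does not follow from their stated hypotheses, and without it the theorem fails (Example \ref{ex}). We therefore place our hypothesis directly on the subgradient map.

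Other recent methods rely on implicit steps. Ramazannejad \cite{rama} computes projected solutions of QVI by Douglas--Rachford splitting. Osward--Soe--Vetrivel \cite{osward} obtain linear rates by solving a Bregman regularized EP at each iteration. Jardim--Sagastiz\'abal--Solodov \cite{jardim} obtain them for moving sets $\cK(x)=\Psi(x)+\cK_0$ by solving a variational inequality at each iteration.

For moving sets, Wachsmuth \cite{wachs} proved that $1/\gamma$ is the sharp threshold for uniqueness, and that it becomes $2\sqrt\gamma/(1+\gamma)$ when $F$ is a gradient. He rewrites the QVI as a variational inequality for $F\circ(I-\Psi)^{-1}$. For $\alpha\le1/2$, his estimates give this operator a condition number of order $\gamma/\delta$. This would remove the middle factor of \eqref{old}, but only for moving sets and with an exact inversion of $I-\Psi$ at every step. We know of no earlier lower complexity bound that takes $\alpha$ into account.

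In this paper we determine the complexity up to an absolute constant. We allow the subgradient map to be $F=H+\nabla h$, where $H$ is $\mu$-strongly monotone and $L$-Lipschitz, and $h$ is convex with $M$-Lipschitz gradient. Put
\begin{equation}\label{astar}
\alpha_*=\frac{2\mu(\mu+M)}{(2\mu+M)\sqrt{L^2+\mu M}+M\sqrt{L^2-\mu^2}} .
\end{equation}
Let $\mathcal N(\varepsilon)$ be the least number of evaluations with which a deterministic method can guarantee relative accuracy $\varepsilon$ in every dimension. Our main result (Corollaries \ref{cor_up} and \ref{cor_low}) is that, for $0\le\alpha<\alpha_*$, $0<\varepsilon<1$ and $L+M\ge2\mu$,
\begin{equation}\label{main}
\frac{\ln(1/\varepsilon)}{9(\alpha_*-\alpha)}\ \le\ \mathcal N(\varepsilon)\ \le\ \frac{6\ln(54/\varepsilon)}{\alpha_*-\alpha}.
\end{equation}
The upper bound holds for every map satisfying \eqref{Kcond}, and it uses one projection onto a set $\cK(x)$ per evaluation. With $\gamma=(L+M)/\mu$, $\delta=1-\alpha/\alpha_*$ and $\varepsilon\le1/2$, the two extreme cases are as follows.
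\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
\hline
Problem class & $\alpha_*$ & $\mathcal N(\varepsilon)$\\ \hline
General operator ($M=0$) & $1/\gamma$ & $\Theta\big(\gamma\,\delta^{-1}\ln(1/\varepsilon)\big)$\\
Quasi-optimization ($L=\mu$) & $2\sqrt\gamma/(1+\gamma)$ & $\Theta\big(\sqrt\gamma\,\delta^{-1}\ln(1/\varepsilon)\big)$\\ \hline
\end{tabular}
\end{center}

The method builds on two devices known for a fixed feasible set. One is the operator extrapolation of Malitsky--Tam \cite{mt} and Kotsalis--Lan--Li \cite{kll}. The other is the extrapolation of gradients taken at averaged points, due to Lan--Zhou \cite{lz}. Acceleration for operators $H+\nabla h$ on a fixed set goes back to Chen--Lan--Ouyang \cite{clo}. The new ingredient is an energy built on the vector $y-(\alpha/\Lambda)G$, where $G$ is the current operator estimate and $\Lambda=\sqrt{L^2+\mu M}$. In this energy the errors caused by the motion of the set telescope. The lower bound uses the classical tridiagonal construction and resisting oracle \cite{ny,nesterov,carmon}, placed inside a QVI so that the threshold $\alpha_*$ appears exactly.

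Section \ref{sec2} contains the assumptions and the basic lemmas. The method is analysed in Section \ref{sec3} and the lower bound is proved in Section \ref{sec4}. Section \ref{sec5} treats generalized Nash games.

\section{Basic Concepts}\label{sec2}

We write $\cA=\overline{co}(\cK(\cC))$. For a non-empty closed convex set $\cD$, the projection is $P_\cD$ and the normal cone at $y\in\cD$ is $N_\cD(y)$. Thus $y=P_\cD(z)$ if and only if $y\in\cD$ and $z-y\in N_\cD(y)$. A bifunction is \emph{monotone} if $f(y,z)+f(z,y)\le0$ for all $y,z$. It is \emph{$\mu$-strongly monotone} if this sum is at most $-\mu\|y-z\|^2$.

\begin{definition}[\cite{cotrina}]
Let $f:\cA\times\cA\to\R$. We call $\bar x\in\cC$ a \emph{projected solution} of QEP$(f,\cK)$ if $\bar x=P_\cC(\bar y)$ for some solution $\bar y$ of EP$(f,\cK(\bar x))$.
\end{definition}

For $\cC=\R^n$ these are the classical solutions. We work under two assumptions.

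\begin{assumption}\label{A1}
The set $\cC$ and all the sets $\cK(x)$ are non-empty, closed and convex, and \eqref{Kcond} holds with $\alpha\ge0$.
\end{assumption}

\begin{assumption}\label{A2}
The bifunction $f$ is monotone and $f(y,z)\ge\ip{F(y)}{z-y}$ for all $y,z\in\cA$, where $F=H+\nabla h$. Here $H:\cA\to\R^n$ is $\mu$-strongly monotone and $L$-Lipschitz, with $0<\mu\le L$, and $h:\R^n\to\R$ is convex with $M$-Lipschitz gradient, $M\ge0$.
\end{assumption}

Taking $h=0$ covers every monotone bifunction that vanishes on the diagonal and has a strongly monotone Lipschitz selection $F(y)\in\partial_2f(y,y)$. This is the situation used in the proof of \cite[Theorem 2]{ajsv}. Quasi-optimization with a $\mu$-strongly convex $\phi:\R^n\to\R$ whose gradient is $\gamma\mu$-Lipschitz corresponds to $H(y)=\mu y$ and $h=\phi-\frac\mu2\|\cdot\|^2$, so that $L=\mu$ and $M=(\gamma-1)\mu$. Assumption \textbf{A}\ref{A2} also holds for
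\begin{equation}\label{mixed}
f(y,z)=\ip{H(y)}{z-y}+h(z)-h(y).
\end{equation}

Besides continuity and convexity conditions, \cite[Theorem 2]{ajsv} assumes \textbf{A}\ref{A1} with $\alpha<\mu/L$, the $\mu$-strong monotonicity of $f$, and the Lipschitz-type condition
\begin{equation}\label{liptype}
f(x,y)+f(y,z)\ge f(x,z)-L\|y-x\|\|z-y\| .
\end{equation}
It asserts that a unique projected solution exists. However, the term $h(z)-h(y)$ in \eqref{mixed} cancels in both of the last two conditions, and this gives a counterexample.

\begin{example}\label{ex}
Let $\alpha\in(0,1)$, $r\in\R$, $\cC=\R^2$ and $\cK(x)=\R\times\{\alpha x_1\}$. Define $f$ by \eqref{mixed} with $H(y)=y-(r,0)$ and $h(y)=\frac12(y_1-2y_2/\alpha)^2$. Then $f$ is smooth, convex in its second argument and zero on the diagonal. It is $1$-strongly monotone and satisfies \eqref{liptype} with $L=1$, and \eqref{Kcond} holds. A point $y$ is a projected solution exactly when
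\[
y_2=\alpha y_1\quad\text{and}\quad (y_1-r)+(y_1-2y_2/\alpha)=0 .
\]
Given the first equation, the second reads $r=0$. Hence there is no solution for $r\ne0$, and there is a line of solutions for $r=0$. The step that fails is \cite[Lemma 1(i)]{ajsv}, since $F$ is not $1$-Lipschitz here.
\end{example}

The threshold must therefore depend on $M$. Put
\[
m=\frac M2,\qquad \ell=\sqrt{L^2-\mu^2},\qquad \Lambda=\sqrt{L^2+\mu M}.
\]
Since $(\mu+m)^2+\ell^2=m^2+\Lambda^2$, the complex number $(m+i\Lambda)/(\mu+m+i\ell)$ has modulus one. Its real part, denoted by $c_*$, is non-negative. Its imaginary part is
\begin{equation}\label{imag}
\frac{(\mu+m)\Lambda-m\ell}{m^2+\Lambda^2}=\frac{\mu(\mu+M)}{(\mu+m)\Lambda+m\ell}=\alpha_* .
\end{equation}
Thus $c_*^2+\alpha_*^2=1$. Comparing real and imaginary parts in $(c_*+i\alpha_*)(\mu+m+i\ell)=m+i\Lambda$ and in $(c_*-i\alpha_*)(m+i\Lambda)=\mu+m+i\ell$ gives
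\begin{equation}\label{ident}
c_*(\mu+m)=m+\alpha_*\ell,\qquad \alpha_*(\mu+m)+c_*\ell=\Lambda,\qquad c_*\Lambda=\ell+\alpha_*m .
\end{equation}
The second denominator in \eqref{imag} lies between $(\mu+M)\Lambda/2$ and $(\mu+M)\Lambda$. Also, the first identity in \eqref{ident} gives $\alpha_*\ell\le c_*\mu$, which means $\alpha_*L\le\mu$. Hence
\begin{equation}\label{bounds}
\mu/\Lambda\le\alpha_*\le\min\{2\mu/\Lambda,\ \mu/L\}.
\end{equation}

Let $D(u,v)=h(u)-h(v)-\ip{\nabla h(v)}{u-v}\ge0$. We use two standard facts, of which the first is in \cite[Theorem 2.1.5]{nesterov} and the second follows by expansion:
\begin{align}
\|\nabla h(u)-\nabla h(v)\|^2&\le2M\,D(u,v),\label{coco}\\
\ip{\nabla h(u)-\nabla h(y)}{u-v}&=D(u,y)-D(v,y)+D(v,u).\label{three}
\end{align}
Together they give $\|\nabla h(u)-\nabla h(y)\|^2\le M\ip{\nabla h(u)-\nabla h(y)}{u-y}$.

The first lemma isolates the limiting argument in the contraction proof of \cite{ns}.

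\begin{lemma}\label{normal}
Let \textbf{A}\ref{A1} hold, and let $x,x'\in\cC$, $y\in\cK(x)$ and $\xi\in N_{\cK(x)}(y)$.
\begin{itemize}
\item[(i)] There is $\tilde y\in\cK(x')$ with $\|\tilde y-y\|\le\alpha\|x-x'\|$ and $\xi\in N_{\cK(x')}(\tilde y)$.
\item[(ii)] If $y'\in\cK(x')$ and $\xi'\in N_{\cK(x')}(y')$, then $\ip{\xi'-\xi}{y'-y}\ge-\alpha\|x-x'\|\|\xi'-\xi\|$.
\end{itemize}
\end{lemma}
\begin{proof}
For $s>0$ we have $y=P_{\cK(x)}(y+s\xi)$. Hence $y_s=P_{\cK(x')}(y+s\xi)$ satisfies $\|y_s-y\|\le\alpha\|x-x'\|$ and $\xi+(y-y_s)/s\in N_{\cK(x')}(y_s)$. Any cluster point $\tilde y$ of $y_s$ as $s\to\infty$ satisfies (i). Monotonicity of the normal cone gives $\ip{\xi'-\xi}{y'-\tilde y}\ge0$, and (ii) follows from the Cauchy--Schwarz inequality.
\end{proof}

The second lemma is where $\alpha_*$ enters. It allows $H$ and $\nabla h$ to be evaluated at different points.

\begin{lemma}\label{angle}
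Let $e,b,g\in\R^n$ and $\omega\ge0$ satisfy $\ip be\ge\mu\|e\|^2$, $\|b\|\le L\|e\|$ and $\|g\|^2\le M\omega$. Then $p=b+g$ satisfies
\[
2\ip pe-\alpha_*\big(\Lambda^{-1}\|p\|^2+\Lambda\|e\|^2\big)\ge2c_*\big(\ip ge-\omega\big).
\]
\end{lemma}
\begin{proof}
By \eqref{ident}, we have $s:=\Lambda/\alpha_*-m=\mu+c_*\ell/\alpha_*$ and $\varrho:=m+\ell/\alpha_*=c_*\Lambda/\alpha_*$. First,
\[
\|b-se\|^2\le(L^2-2s\mu+s^2)\|e\|^2=\big(\ell^2+(s-\mu)^2\big)\|e\|^2=(\ell/\alpha_*)^2\|e\|^2 .
\]
Second, $\|g-me\|^2\le mX$, where $X=2\omega-2\ip ge+m\|e\|^2$. This shows $X\ge0$ if $m>0$; if $m=0$, then $g=0$ and $X=2\omega\ge0$. The triangle and Cauchy--Schwarz inequalities yield
\[
\Big\|p-\frac\Lambda{\alpha_*}e\Big\|^2\le\Big(\sqrt{mX}+\frac\ell{\alpha_*}\|e\|\Big)^2
\le\varrho\Big(X+\frac\ell{\alpha_*}\|e\|^2\Big)=\varrho^2\|e\|^2+2\varrho\big(\omega-\ip ge\big).
\]
Expand the left side, use $\Lambda^2/\alpha_*^2-\varrho^2=\Lambda^2$, and multiply by $-\alpha_*/\Lambda$.
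\end{proof}

\section{Iterative Algorithms for Projected Solutions}\label{sec3}

Throughout this section, \textbf{A}\ref{A1} and \textbf{A}\ref{A2} hold with $\alpha<\alpha_*$. We set $\delta=1-\alpha/\alpha_*$ and $\sigma=\delta\mu/\Lambda$. By \eqref{bounds},
\begin{equation}\label{sigma}
\tfrac12(\alpha_*-\alpha)\le\sigma\le\alpha_*-\alpha\le1-\alpha .
\end{equation}
One \emph{evaluation} means computing $H$ at one point and $\nabla h$ at one point.

\subsection{Existence and Uniqueness}

\begin{proposition}\label{exist}
For each $x\in\cC$, the problem EP$(f,\cK(x))$ has a unique solution $T(x)$, characterized by $-F(T(x))\in N_{\cK(x)}(T(x))$. The map $T$ is $(1-\delta)$-Lipschitz, and QEP$(f,\cK)$ has exactly one projected solution.
\end{proposition}
\begin{proof}
A variational inequality with a continuous strongly monotone operator on a non-empty closed convex set has a unique solution \cite[Theorem 2.3.3]{fp}. By \textbf{A}\ref{A2}, the solution for $F$ on $\cK(x)$ solves EP$(f,\cK(x))$. Conversely, if $y$ solves this EP, then $\ip{F(z)}{y-z}\le f(z,y)\le-f(y,z)\le0$ for all $z\in\cK(x)$. Replace $z$ by $y+s(z-y)$, divide by $s$ and let $s\downarrow0$. This gives $\ip{F(y)}{z-y}\ge0$.

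Now put $e=T(x)-T(x')$ and $p=F(T(x))-F(T(x'))$. Apply Lemma \ref{angle} with $g=\nabla h(T(x))-\nabla h(T(x'))$ and $\omega=\ip ge$, and then Lemma \ref{normal}(ii). We obtain
\[
\alpha_*\|p\|\|e\|\le\ip pe\le\alpha\|x-x'\|\|p\| .
\]
Since $p=0$ forces $e=0$, we get $\|e\|\le(1-\delta)\|x-x'\|$. The projected solutions are the fixed points of the contraction $P_\cC\circ T$.
\end{proof}

We denote the projected solution by $\bar x$ and put $\bar y=T(\bar x)$.

\begin{remark}
The threshold $\alpha_*$ also repairs the existence statement of \cite{ajsv} for smooth bifunctions that need not split as in \textbf{A}\ref{A2}. Let $f\in C^2(\R^n\times\R^n)$ be zero on the diagonal, convex in its second argument and $\mu$-strongly monotone. Assume \eqref{liptype} and $Q(y):=\nabla^2_{22}f(y,y)\preceq MI$. The Jacobian of $F(y)=\nabla_2f(y,y)$ is $B(y)+Q(y)$, where
\[
f(y+sv,y+sw)-f(y+sv,y)-f(y,y+sw)=s^2\ip{B(y)v}{w}+o(s^2).
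\]
Thus $\|B(y)\|\le L$ and $\ip{B(y)v}{v}\ge\mu\|v\|^2$. Integration along a segment writes each increment of $F$ as $b+g$, as in Lemma \ref{angle} with $\omega=\ip ge$. So Proposition \ref{exist} remains valid, with the same proof.
\end{remark}

\subsection{Initialization on a Fixed Set}

The main algorithm uses an auxiliary point $u_0$, and its error bound contains $D(u_0,\bar y)$. One may take $u_0=y_0$, for which $D(u_0,\bar y)\le\frac M2\|y_0-\bar y\|^2$. The following procedure, which is run once, replaces $M$ in this bound by a multiple of $\mu$. It is unnecessary when $M=0$.

\begin{algorithm}[H]
\caption{Computation of the auxiliary starting point}\label{alg0}
\begin{algorithmic}
\Statex \textbf{Initialization:} Take $y_0\in\cA$. Set $x_0=P_\cC(y_0)$, $z_0=\hat z_0=y_0$, $G_{-1}=G_0=F(y_0)$, $N_0=\lceil\Lambda/\mu\rceil$, and $t_j=j\mu/(8\Lambda^2)$ for $j\ge0$.
\Statex \textbf{Iteration:} For $j=1,\dots,N_0$:
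\Statex \textbf{S1:} $z_j=P_{\cK(x_0)}\big(z_{j-1}-t_jG_{j-1}-t_{j-1}(G_{j-1}-G_{j-2})\big)$.
\Statex \textbf{S2:} $\hat z_j=\big((j-1)\hat z_{j-1}+2z_j\big)/(j+1)$ and $G_j=H(z_j)+\nabla h(\hat z_j)$.
\Statex \textbf{Output:} $u_0=\hat z_{N_0}$.
\end{algorithmic}
\end{algorithm}

The output does not depend on $G_{N_0}$, so it costs $N_0$ evaluations.

\begin{proposition}\label{init}
The output of Algorithm \ref{alg0} satisfies $D(u_0,\bar y)\le34\mu\|y_0-\bar y\|^2$.
\end{proposition}
\begin{proof}
Let $R=\|y_0-\bar y\|\ge\|x_0-\bar x\|$. By Lemma \ref{normal}(i), there is $\tilde y\in\cK(x_0)$ with $\|\tilde y-\bar y\|\le\alpha R$ and $-F(\bar y)\in N_{\cK(x_0)}(\tilde y)$. Put
\begin{gather*}
\zeta_j=z_j-\tilde y,\qquad p_j=G_j-F(\bar y),\qquad d_j=G_j-G_{j-1},\qquad S_j=t_0+\dots+t_j,\\
D_j=D(\hat z_j,\bar y),\qquad \Delta_j=D(\hat z_{j-1},\hat z_j),\qquad W_j=\|\zeta_j-t_jd_j\|^2+t_j^2\|d_j\|^2 .
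\end{gather*}
Fix $1\le j\le N_0$ and let $b=z_{j-1}-z_j-t_{j-1}d_{j-1}$. Step S1 gives $\ip{b-t_jG_{j-1}}{\zeta_j}\ge0$, and the choice of $\tilde y$ gives $\ip{F(\bar y)}{\zeta_j}\ge0$. Also $\|b\|^2\ge\frac12\|z_j-z_{j-1}\|^2-t_{j-1}^2\|d_{j-1}\|^2$. Hence
\begin{align}
2t_j\ip{p_j}{\zeta_j}&\le2\ip{b+t_jd_j}{\zeta_j}\notag\\
&=\|\zeta_{j-1}-t_{j-1}d_{j-1}\|^2-\|b\|^2-\|\zeta_j-t_jd_j\|^2+t_j^2\|d_j\|^2\notag\\
&\le W_{j-1}-W_j+2t_j^2\|d_j\|^2-\tfrac12\|z_j-z_{j-1}\|^2 .\label{i1}
\end{align}

For a lower estimate, let $g=\nabla h(\hat z_j)-\nabla h(\bar y)$. Then
\[
\ip{p_j}{\zeta_j}\ge\mu\|z_j-\bar y\|^2+\ip g{z_j-\bar y}-\alpha R\big(L\|z_j-\bar y\|+\|g\|\big).
\]
By Young's inequality and \eqref{coco},
\[
\alpha R\big(L\|z_j-\bar y\|+\|g\|\big)\le\mu\|z_j-\bar y\|^2+D(\bar y,\hat z_j)+\alpha^2R^2\Big(\frac{L^2}{4\mu}+\frac M2\Big).
\]
The last term is at most $\alpha^2\Lambda^2R^2/(2\mu)\le2\mu R^2$, by \eqref{bounds}. Since $t_j(z_j-\hat z_j)=S_{j-1}(\hat z_j-\hat z_{j-1})$, identity \eqref{three} gives
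\[
t_j\ip g{z_j-\bar y}=t_j\big(D_j+D(\bar y,\hat z_j)\big)+S_{j-1}(D_j-D_{j-1}+\Delta_j).
\]
Therefore
\begin{equation}\label{i2}
t_j\ip{p_j}{\zeta_j}\ge S_jD_j-S_{j-1}D_{j-1}+S_{j-1}\Delta_j-2\mu t_jR^2 .
\end{equation}

We claim that
\begin{equation}\label{i3}
t_j^2\|d_j\|^2\le\tfrac14\|z_j-z_{j-1}\|^2+S_{j-1}\Delta_j .
\end{equation}
For $j=1$ this follows from $\hat z_1=z_1$ and $t_1(L+M)\le1/8$. For $j\ge2$ we have
\[
\|d_j\|^2\le\big(L\|z_j-z_{j-1}\|+\sqrt{2M\Delta_j}\big)^2\le\Big(4L^2+\frac{2M}{S_{j-1}}\Big)\Big(\tfrac14\|z_j-z_{j-1}\|^2+S_{j-1}\Delta_j\Big).
\]
Here $t_j\le1/(4\Lambda)$, because $j\le2\Lambda/\mu$, and $t_j^2/S_{j-1}=2jt_1/(j-1)\le\mu/(2\Lambda^2)$. So $t_j^2(4L^2+2M/S_{j-1})\le1$, which proves \eqref{i3}.

Combining \eqref{i1}--\eqref{i3} and summing over $j$ gives $S_{N_0}D_{N_0}\le\frac12W_0+2\mu S_{N_0}R^2$. Finally, $W_0=\|y_0-\tilde y\|^2\le4R^2$ and $S_{N_0}\ge N_0^2\mu/(16\Lambda^2)\ge1/(16\mu)$.
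\end{proof}

\subsection{Single-loop Method and its Convergence Analysis}

In the main algorithm the constraint set is updated after every projection.

\begin{algorithm}[H]
\caption{Single-loop method for the projected solution of QEP$(f,\cK)$}\label{alg}
\begin{algorithmic}
\Statex \textbf{Initialization:} Take $y_0\in\cA$ and $u_0\in\R^n$. Set $G_{-1}=G_0=H(y_0)+\nabla h(u_0)$ and
\[
\lambda=\frac{1+\alpha}2,\qquad \eta=\frac{1-\alpha}{2(1+\sigma)} .
\]
\Statex \textbf{Iteration:} For $k=0,1,\dots$:
\Statex \textbf{Step 1:} $x_k=P_\cC(y_k)$.
\Statex \textbf{Step 2:} $y_{k+1}=P_{\cK(x_k)}\big(y_k-\Lambda^{-1}[\lambda G_k+\eta(G_k-G_{k-1})]\big)$.
\Statex \textbf{Step 3:} $u_{k+1}=(\Lambda u_k+\mu y_{k+1})/(\Lambda+\mu)$ and $G_{k+1}=H(y_{k+1})+\nabla h(u_{k+1})$.
\end{algorithmic}
\end{algorithm}

Computing $x_k$ takes $k$ evaluations. For $\alpha=0$ and $h=0$, the algorithm is the operator extrapolation method of \cite{kll}.

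\begin{theorem}\label{upper}
Let \textbf{A}\ref{A1} and \textbf{A}\ref{A2} hold with $\alpha<\alpha_*$. Then, for all $k\ge0$, Algorithm \ref{alg} satisfies
\begin{equation}\label{rate}
\|x_k-\bar x\|^2\le\|y_k-\bar y\|^2\le(1+\sigma)^{-k}\Big(9\|y_0-\bar y\|^2+\frac{20}\mu D(u_0,\bar y)\Big).
\end{equation}
\end{theorem}
\begin{proof}
The first inequality holds because $P_\cC$ is non-expansive. Dividing $f$, $H$ and $h$ by $\Lambda$ changes neither the iterates nor \eqref{rate}. We may thus assume that
\[
\Lambda^2=L^2+\mu M=1,\qquad\text{so that}\quad\sigma=\delta\mu .
\]
Define
\[
\nu=\frac{1-\alpha}2,\qquad\kappa=\lambda+\alpha\sigma,\qquad\vartheta=(1-\delta)c_*+\delta .
\]
Then $\nu=\lambda-\alpha=1-\lambda=(1+\sigma)\eta$. By \eqref{sigma}, $\frac12\le\lambda\le\kappa\le\frac54$. Since $1-\alpha_*\le c_*\le1$, we also have $1-\alpha\le\vartheta\le1$. Put
\begin{gather*}
e_k=y_k-\bar y,\qquad p_k=G_k-F(\bar y),\qquad d_k=G_k-G_{k-1},\qquad D_k=D(u_k,\bar y),\\
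v_k=e_k-\alpha p_k,\qquad w_k=v_k-\eta d_k,\\
E_k=\|w_k\|^2+\eta^2\|d_k\|^2+\alpha\lambda\|e_k\|^2,\qquad V_k=E_k+\frac{2\kappa\vartheta}\mu D_k .
\end{gather*}
We shall prove that $(1+\sigma)V_{k+1}\le V_k$. Fix $k$, write $e,p,d,v$ for $e_{k+1},p_{k+1},d_{k+1},v_{k+1}$, and let
\[
\Phi=2\ip pe-\alpha\|p\|^2-\alpha\|e\|^2 .
\]

\emph{Part 1: the projection step.} Let $a=y_k-y_{k+1}-\eta d_k$. Step 2 gives $a/\lambda-G_k\in N_{\cK(x_k)}(y_{k+1})$, while $-F(\bar y)\in N_{\cK(\bar x)}(\bar y)$. The difference of these two normal vectors is $r-p$, where $r=a/\lambda+d$. By Lemma \ref{normal}(ii) and $\|x_k-\bar x\|\le\|e_k\|$,
\[
2\ip{r-p}e+\alpha\|r-p\|^2+\alpha\|e_k\|^2\ge0 .
\]
After expansion this reads
\begin{equation}\label{m1}
\Phi\le2\ip rv+\alpha\|r\|^2+\alpha\big(\|e_k\|^2-\|e\|^2\big).
\end{equation}
We have $w_k-v=a+\alpha d$ and $\lambda r=(w_k-v)+\nu d$. Moreover,
\begin{align*}
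2\ip{w_k-v}v&=\|w_k\|^2-\|v\|^2-\|a+\alpha d\|^2,\\
2\nu\ip dv&=(1+\sigma)\big(\|v\|^2-\|w_{k+1}\|^2\big)+\nu\eta\|d\|^2,\\
\alpha\lambda\|r\|^2&=\|a+\alpha d\|^2-\frac\nu\lambda\|a\|^2+\alpha\nu\|d\|^2 .
\end{align*}
The sum of these three identities is
\begin{equation}\label{m2}
\lambda\big(2\ip rv+\alpha\|r\|^2\big)=\|w_k\|^2-(1+\sigma)\|w_{k+1}\|^2+\sigma\|v\|^2+\nu(\alpha+\eta)\|d\|^2-\frac\nu\lambda\|a\|^2 .
\end{equation}
Since $\lambda+\nu=1$, convexity of the squared norm gives
\begin{equation}\label{m3}
\nu\|y_{k+1}-y_k\|^2=\nu\|a+\eta d_k\|^2\le\frac\nu\lambda\|a\|^2+\eta^2\|d_k\|^2 .
\end{equation}
Multiply \eqref{m1} by $\lambda$ and insert \eqref{m2} and \eqref{m3}. As $(1+\sigma)\eta^2=\nu\eta$, we find
\[
(1+\sigma)E_{k+1}\le E_k-\lambda\Phi+\sigma\big(\|v\|^2+\alpha\lambda\|e\|^2\big)+\nu(\alpha+2\eta)\|d\|^2-\nu\|y_{k+1}-y_k\|^2 .
\]
Now $\|v\|^2=(1-\alpha^2)\|e\|^2-\alpha\Phi$. Also $1-\alpha^2+\alpha\lambda\le1+\alpha\le2\kappa$ and $\alpha+2\eta\le1$. Hence
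\begin{equation}\label{m4}
(1+\sigma)E_{k+1}\le E_k-\kappa\big(\Phi-2\sigma\|e\|^2\big)+\nu\big(\|d\|^2-\|y_{k+1}-y_k\|^2\big).
\end{equation}

\emph{Part 2: the averaging step.} Let
\[
g=\nabla h(u_{k+1})-\nabla h(\bar y),\qquad\omega=\ip g{u_{k+1}-\bar y},\qquad\Delta=D(u_k,u_{k+1}).
\]
By \eqref{coco} and \eqref{three}, we have $\omega\ge D_{k+1}$ and $\|g\|^2\le M\omega$. Step 3 gives $y_{k+1}-u_{k+1}=(u_{k+1}-u_k)/\mu$, so \eqref{three} yields
\[
Y:=\ip ge-\omega=\frac1\mu\big(D_{k+1}-D_k+\Delta\big).
\]
Using $\alpha=(1-\delta)\alpha_*$, Lemma \ref{angle} and the strong monotonicity of $H$, we obtain
\begin{align*}
\Phi&=(1-\delta)\big[2\ip pe-\alpha_*(\|p\|^2+\|e\|^2)\big]+2\delta\ip pe\\
&\ge2(1-\delta)c_*Y+2\delta\big(\mu\|e\|^2+\omega+Y\big)\ \ge\ 2\vartheta Y+2\sigma\|e\|^2+2\delta D_{k+1}.
\end{align*}
Since $\delta=\sigma/\mu\ge\sigma\vartheta/\mu$, it follows that
\begin{equation}\label{m5}
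\Phi-2\sigma\|e\|^2\ge\frac{2\vartheta}\mu\big((1+\sigma)D_{k+1}-D_k+\Delta\big).
\end{equation}
By \eqref{coco}, the Cauchy--Schwarz inequality and $L^2+\mu M=1$,
\begin{equation}\label{m6}
\|d\|^2\le\big(L\|y_{k+1}-y_k\|+\sqrt{2M\Delta}\big)^2\le\|y_{k+1}-y_k\|^2+\frac{2\Delta}\mu .
\end{equation}
Inserting \eqref{m5} and \eqref{m6} into \eqref{m4} gives
\[
(1+\sigma)V_{k+1}\le V_k-\frac2\mu(\kappa\vartheta-\nu)\Delta\le V_k,
\]
because $\kappa\vartheta\ge(1-\alpha)/2=\nu$.

\emph{Part 3: comparison with the distance.} If $\alpha\ge\frac12$, then $V_k\ge\alpha\lambda\|e_k\|^2\ge\frac13\|e_k\|^2$. If $\alpha<\frac12$, then $2\kappa\vartheta\ge\alpha$. As in \eqref{m6}, we have $\|p_k\|^2\le\|e_k\|^2+2D_k/\mu$. Also $\|w_k\|^2+\eta^2\|d_k\|^2\ge\frac12\|v_k\|^2$. Therefore, in this case too,
\[
V_k\ge\tfrac12\big(\|v_k\|^2+\alpha\|p_k\|^2\big)\ge\frac{\|v_k+\alpha p_k\|^2}{2(1+\alpha)}\ge\tfrac13\|e_k\|^2 .
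\]
It remains to bound $V_0$. By \eqref{bounds}, $\alpha L^2\le\mu L\le\mu$, and so
\[
\|e_0-\alpha(H(y_0)-H(\bar y))\|^2\le(1-2\alpha\mu+\alpha^2L^2)\|e_0\|^2\le\|e_0\|^2 .
\]
With \eqref{coco} and $M\le1/\mu$, this gives $\|v_0\|^2\le2\|e_0\|^2+4D_0/\mu$. Since $d_0=0$, we get $V_0\le3\|e_0\|^2+\frac{13}2D_0/\mu$. Now \eqref{rate} follows from $\|e_k\|^2\le3(1+\sigma)^{-k}V_0$.
\end{proof}

\begin{corollary}\label{cor_up}
Let $u_0$ be the output of Algorithm \ref{alg0}, and run Algorithm \ref{alg} from the same $y_0$. For $0<\varepsilon<1$, the accuracy $\|x_k-\bar x\|\le\|y_k-\bar y\|\le\varepsilon\|y_0-\bar y\|$ is reached after a total of at most
\[
\frac6{\alpha_*-\alpha}\,\ln\frac{54}\varepsilon
\]
evaluations, and as many projections onto values of $\cK$.
\end{corollary}
\begin{proof}
Since $9+20\cdot34\le27^2$, Proposition \ref{init} and Theorem \ref{upper} give $\|y_k-\bar y\|\le27(1+\sigma)^{-k/2}\|y_0-\bar y\|$. We have $\ln(1+\sigma)\ge\sigma\ln2$. By \eqref{bounds} and \eqref{sigma}, the total count is at most
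\[
\Big\lceil\frac\Lambda\mu\Big\rceil+\Big\lceil\frac{2\ln(27/\varepsilon)}{\sigma\ln2}\Big\rceil
\le2+\frac2{\alpha_*}+\frac{6\ln(27/\varepsilon)}{\alpha_*-\alpha}\le\frac{4+6\ln(27/\varepsilon)}{\alpha_*-\alpha},
\]
and $4\le6\ln2$.
\end{proof}

\begin{remark}
Let $M=0$ and $r_0=\|y_0-T(x_0)\|$, so that $\sigma=\delta/\gamma$ and $\|y_0-\bar y\|\le r_0/\delta$. For absolute accuracy $\epsilon<r_0/\delta$, the counts given by Theorem \ref{upper} and by \cite[Corollary 3.1]{ajsv} are, respectively,
\[
\Big\lceil\frac{3\gamma}\delta\ln\frac{3r_0}{\delta\epsilon}\Big\rceil
\qquad\text{and}\qquad
\Big\lceil\frac{10(1+\gamma)}\delta\,\ln\frac{20\gamma}\delta\,\ln\frac{r_0}{\delta\epsilon}\Big\rceil .
\]
A starting point $y_0\notin\cA$ can be replaced by $P_{\cK(x_0)}(y_0)$. By \eqref{Kcond}, this multiplies its distance to $\bar y$ by at most $1+\alpha$.
\end{remark}

\section{Lower Complexity Bound}\label{sec4}

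Fix $\mu,L,M$ and $\alpha$. A \emph{deterministic method} is given these constants, the point $y_0$, and complete descriptions of $\cC$ and $\cK$. It learns about $f$ only through evaluations: it submits a pair $(y,u)$ and receives $H(y)$, $\nabla h(u)$ and even $h(u)$. Its queries and its output may depend on the earlier answers in any way. We let $\mathcal N(\varepsilon)$ be the least $N$ for which such a method, using $N$ evaluations, returns $\hat x$ with $\|\hat x-\bar x\|\le\varepsilon\|y_0-\bar y\|$ for every $y_0\in\cA$ and every problem satisfying \textbf{A}\ref{A1} and \textbf{A}\ref{A2}, in every dimension. When $h=0$ in \eqref{mixed}, one evaluation reveals the whole function $f(y,\cdot)$, so the model includes the convex subproblems of \cite{ajsv}.

Assume $L+M>\mu$, so that $\alpha_*<1$ by \eqref{ident}. For $0\le\alpha\le\alpha_*$, write $\alpha=\tanh\theta$, $\alpha_*=\tanh\theta_*$ and $c=\sqrt{1-\alpha^2}$. Given $r\in\R^d$ and a $d\times d$ matrix $U$ with $\|U\|\le1$, define $f$ by \eqref{mixed} with the data
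\begin{gather*}
\cC=\R^d\times\R^d,\qquad\cK(a,b)=\R^d\times\{\alpha(ca+\alpha b)\},\qquad
Z=\frac12\begin{pmatrix}cU&(1+\alpha)U\\-(1-\alpha)U&-cU\end{pmatrix},\\
H(y)=\mu y+\ell(Z^\top-Z)y-(r,0),\qquad h(y)=\frac m2\ip{(I-Z-Z^\top)y}y .
\end{gather*}

\begin{lemma}\label{hard}
These data satisfy \textbf{A}\ref{A1} and \textbf{A}\ref{A2}. The projected solutions are the points $(a,\alpha a/c)$ with $Ba=r$, where
\[
B=(\mu+m)I-\beta_+U-\beta_-U^\top,\qquad\beta_\pm=\tfrac12(m\pm\ell)e^{\pm\theta}.
\]
\end{lemma}
\begin{proof}
Condition \eqref{Kcond} follows from $c^2+\alpha^2=1$. We have $Z=(st^\top)\otimes U$ for the orthonormal vectors
\[
s=\tfrac1{\sqrt2}\big(\sqrt{1+\alpha},-\sqrt{1-\alpha}\big)^\top,\qquad t=\tfrac1{\sqrt2}\big(\sqrt{1-\alpha},\sqrt{1+\alpha}\big)^\top .
\]
So $Z$ is orthogonally similar to $\left(\begin{smallmatrix}0&U\\0&0\end{smallmatrix}\right)$, and $\|Z\pm Z^\top\|\le1$. Thus $0\preceq\nabla^2h\preceq MI$. Since $Z^\top-Z$ is skew-symmetric, $H$ is $\mu$-strongly monotone with Lipschitz constant at most $\sqrt{\mu^2+\ell^2}=L$.

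A point $y=(a,b)$ is a solution exactly when $b=\alpha(ca+\alpha b)$, that is $b=\alpha a/c$, and the first block of
\[
F(y)=(\mu+m)y-(m+\ell)Zy-(m-\ell)Z^\top y-(r,0)
\]
vanishes. For $b=\alpha a/c$, the first block of $Zy$ is $\frac{1+\alpha}{2c}Ua=\frac12e^\theta Ua$, and that of $Z^\top y$ is $\frac{1-\alpha}{2c}U^\top a=\frac12e^{-\theta}U^\top a$.
\end{proof}

The function $\psi(s)=m\cosh s+\ell\sinh s$ is non-negative and strictly increasing on $[0,\infty)$. By the definition of $\beta_\pm$ and by \eqref{ident},
\begin{equation}\label{psi}
\psi(\theta)=\beta_++\beta_-,\qquad\psi(\theta_*)=\mu+m .
\end{equation}

\begin{remark}
For $\alpha=\alpha_*$, $d=1$ and $U=1$, we get $B=0$. There is then no projected solution if $r\ne0$, and a line of them if $r=0$. So the threshold in Proposition \ref{exist} is sharp. In the cases $M=0$ and $L=\mu$, this sharpness is due to Wachsmuth \cite[Theorems 3.6 and 3.7]{wachs}, who also suggested combining the two cases.
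\end{remark}

\begin{theorem}\label{lower}
Let $L+M>\mu$, $0\le\alpha<\alpha_*$, $N\ge0$ and $0<\tau<1$. In some dimension, for every deterministic method using $N$ evaluations, there is a problem of the above form with $y_0=0\ne\bar y$ on which the output satisfies
\[
\|\hat x-\bar x\|\ge\tau q^N\|y_0-\bar y\|,\qquad q=e^{\theta-\theta_*}=\sqrt{\frac{(1-\alpha_*)(1+\alpha)}{(1+\alpha_*)(1-\alpha)}} .
\]
\end{theorem}
\begin{proof}
Take $J\ge N+2$ and $d=J+4N+2$. For orthonormal vectors $v_1,\dots,v_J\in\R^d$, to be chosen later, let
\[
U=\sum_{j=1}^{J-1}v_{j+1}v_j^\top,\qquad r=\beta_+v_1\ne0 .
\]
By \eqref{psi}, $\ip{Ba}a\ge\chi\|a\|^2$ with $\chi=\psi(\theta_*)-\psi(\theta)>0$. The span of the $v_j$ is invariant under $B$. Hence $\bar a=B^{-1}r=\sum_j\bar a_jv_j$, and the coefficients $\bar a_j$ do not depend on the choice of the $v_j$.

We have $\beta_+/q+\beta_-q=\psi(\theta_*)=\mu+m$. Therefore $\tilde a=\sum_{j=1}^Jq^jv_j$ satisfies $B\tilde a=r+\beta_-q^{J+1}v_J$, and so $\|\bar a-\tilde a\|\le|\beta_-|q^{J+1}/\chi$. It follows that $\sum_{j>N}\bar a_j^2/\|\bar a\|^2\to q^{2N}$ as $J\to\infty$. Fix $J$ so large that
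\begin{equation}\label{tail}
\sum_{j>N}\bar a_j^2\ge\tau^2q^{2N}\|\bar a\|^2 .
\end{equation}

The data $\cC$, $\cK$ and $y_0$ do not involve the $v_j$, so we can choose these vectors while the method runs. Its $i$-th query $(y,u)$ consists of four blocks in $\R^d$. After seeing this query, choose a unit vector $v_i$ orthogonal to $v_1,\dots,v_{i-1}$ and to all blocks submitted so far. All later $v_j$ will be orthogonal to these blocks as well. For each block $a$ of the $i$-th query we then have
\[
Ua=\sum_{j<i}\ip{v_j}a\,v_{j+1},\qquad U^\top a=\sum_{j<i-1}\ip{v_{j+1}}a\,v_j .
\]
So the $i$-th answer is determined by $v_1,\dots,v_i$ and agrees with the final problem. Once $\hat x$ has been returned, complete the orthonormal family with $v_{N+1},\dots,v_J$ orthogonal to the $4N$ submitted blocks and to the two blocks of $\hat x$. The value of $d$ makes this possible.

By Lemma \ref{hard}, $\bar x=\bar y=(\bar a,\alpha\bar a/c)$, so $\|\bar y\|=\|\bar a\|/c$. Projecting both blocks of $\hat x-\bar x$ onto the span of $v_{N+1},\dots,v_J$ and using \eqref{tail}, we conclude that
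\[
\|\hat x-\bar x\|^2\ge c^{-2}\sum_{j>N}\bar a_j^2\ge\tau^2q^{2N}\|\bar y\|^2 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor_low}
If $L+M\ge2\mu$, $0\le\alpha<\alpha_*$ and $0<\varepsilon<1$, then \eqref{main} holds.
\end{corollary}
\begin{proof}
The upper bound is Corollary \ref{cor_up}. Letting $\tau\uparrow1$ in Theorem \ref{lower} gives $\mathcal N(\varepsilon)\ge\ln(1/\varepsilon)/(\theta_*-\theta)$, and
\[
\theta_*-\theta=\int_\alpha^{\alpha_*}\frac{ds}{1-s^2}\le\frac{\alpha_*-\alpha}{c_*^2}.
\]
It suffices to show that $c_*\ge\frac13$. Otherwise $\alpha_*>\frac13$, and \eqref{ident} together with $\ell\ge L-\mu$ gives
\[
c_*\mu=(1-c_*)m+\alpha_*\ell\ge\tfrac13(M+L-\mu)\ge\tfrac13\mu,
\]
a contradiction.
\end{proof}

\begin{remark}
For quasi-optimization, the factor in Theorem \ref{lower} is
\[
q=\frac{\sqrt\gamma-1}{\sqrt\gamma+1}\sqrt{\frac{1+\alpha}{1-\alpha}},
\]
which for $\alpha=0$ is the classical factor of \cite[Theorem 2.1.13]{nesterov}. Some restriction such as $L+M\ge2\mu$ is needed in Corollary \ref{cor_low}. Indeed, if $L+M=\mu$, then $F(y)-\mu y$ is constant, and one evaluation determines the solution.
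\end{remark}

\section{Application to Generalized Nash Equilibrium Problems}\label{sec5}

Consider finitely many players with strategy sets $C_i$, constraint maps $K_i$ and continuously differentiable payoffs $\pi_i:\R^n\to\R$, each concave in the player's own variable. Put $\cC=\prod_iC_i$, $\cK=\prod_iK_i$ and $F=(-\nabla_{y_i}\pi_i)_i$. Following \cite{asv}, a projected solution of the game is a point $\bar x=P_\cC(\bar y)$, where $\bar y$ is a Nash equilibrium for the sets $K_i(\bar x)$.

\begin{corollary}
Suppose that \textbf{A}\ref{A1} holds, that $F=H+\nabla h$ with $H$ and $h$ as in \textbf{A}\ref{A2}, and that $\alpha<\alpha_*$. Then the game has exactly one projected solution. Algorithms \ref{alg0} and \ref{alg} compute it to relative accuracy $\varepsilon\in(0,1)$ with at most $6(\alpha_*-\alpha)^{-1}\ln(54/\varepsilon)$ evaluations.
\end{corollary}
\begin{proof}
By concavity, $y$ is a Nash equilibrium for the sets $K_i(x)$ if and only if $y\in\cK(x)$ and $-F(y)\in N_{\cK(x)}(y)$. Apply Proposition \ref{exist} and Corollary \ref{cor_up} to $f(y,z)=\ip{F(y)}{z-y}$.
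\end{proof}

\begin{example}
Take a Cournot market with $n\ge2$ producers, linear costs and price $P_0-b\sum_jy_j$, where $b>0$. Then $F=H+\nabla h$, where $H(y)-by$ is constant and $h(y)=\frac b2(\sum_jy_j)^2$. Thus $L=\mu=b$, $M=nb$ and $\gamma=n+1$. The condition of \cite{ajsv} is $\alpha<1/(n+1)$, and its bound on the cost is at least of order $n\ln n\,\ln(1/\varepsilon)$. The corollary applies for $\alpha<2\sqrt{n+1}/(n+2)$. On the whole of the earlier range we have $\alpha\le\alpha_*/2$, so the cost there is $O(\sqrt n\,\ln(54/\varepsilon))$.
\end{example}

\section{Conclusion}

For condition numbers at least $2$ and $\varepsilon\le1/2$, computing the projected solution under \textbf{A}\ref{A1} and \textbf{A}\ref{A2} takes $\Theta\big((\alpha_*-\alpha)^{-1}\ln(1/\varepsilon)\big)$ evaluations. Up to an absolute constant, the cost thus depends on $\mu$, $L$, $M$ and $\alpha$ only through the distance to the threshold at which solvability can fail. A method that updates the constraint set at every step attains this order. The lower bound concerns deterministic methods in high dimension, and the exact constant in \eqref{main} remains open.

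\end{document}
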